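\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{amsmath,amssymb}
\nolinenumbers

\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\enq}{\mathtt{enq}}
\newcommand{\deq}{\mathtt{deq}}
\newcommand{\inc}{\mathtt{inc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\emp}{\mathtt{empty}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\Sync}{\textsc{Synchro}}
\newcommand{\Loose}{\textsc{LooseSynchro}}

\title{Deciding Safety of Leaderless Networks with One Shared FIFO Queue}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Concurrency}
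\keywords{Parameterized verification, FIFO queues, Petri nets, positive polynomials}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of arbitrarily many identical finite-state processes, without a leader, that share one unbounded and perfectly reliable FIFO queue together with any number of counters without zero-tests. The storage is initially empty and each step performs one operation. A single process with such a queue can simulate a Turing machine. We show that it is nevertheless decidable whether some network can bring a process to a given state. This problem is \textsc{Ptime}-complete, and coNP-complete if the queue can be tested for emptiness. Whether some network can bring all its processes to a given state and leave the queue empty is coNP-complete, with or without the test. The proof treats the queue as a delay of one time unit and builds runs from polynomials with non-negative coefficients. Both problems become undecidable with a second queue or with one zero-tested counter. The second problem also becomes undecidable if messages may remain in the queue.
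\end{abstract}

\section{Introduction}

\textit{Verifying networks that share unbounded data.} Parameterized verification asks whether a protocol is correct however many processes run it. German and Sistla \cite{GS} observed that this question can be surprisingly easy when all processes run the same code and none of them is a leader. Much of the later work concerns finite means of communication, such as rendez-vous \cite{BER} or registers over a finite domain \cite{EGM}. Roupin and Sangnier \cite{RS} recently turned to unbounded shared data. Their processes share counters, initially zero, and each step increments, decrements or tests one counter. They ask whether some network can bring one process (\Reach) or all of them (\Sync) to a final state. Both problems are undecidable in general, and both are in polynomial time if there is only one counter or no zero-test.

In these two decidable classes, a single process is a one-counter automaton or a vector addition system with states, so its reachability problem is decidable already. This leaves a basic question. Does the absence of a leader only lower the complexity, or can it make a Turing-powerful data structure analyzable?

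\textit{Sharing a queue.} The FIFO queue is the natural case to examine. Shared work queues and message channels are common in concurrent programs, and finite automata with FIFO channels are a standard example of an undecidable model \cite{BZ}. The usual ways to recover decidability weaken the queue, by letting it lose messages \cite{AJ}, or restrict the runs, by bounding context switches \cite{LMP} or the shape of the sequence of messages \cite{BFS}. We keep the queue perfect and the runs unrestricted.

\textit{Our contributions.} We add one FIFO queue, initially empty, to the zero-test free networks of \cite{RS}. As in that work, a step performs a single operation. In \Sync{} we require that every message has been read at the end, while the counters may have any value. We prove that \Reach{} and \Sync{} are decidable and determine their exact complexity (Table~\ref{tab}). Decidability survives if the queue can be tested for emptiness. Since a one-letter queue with this test is a counter with a zero-test, the model then contains both decidable classes of protocols of \cite{RS}. We also show that a second queue, or a zero-test on one of the counters, makes both problems undecidable, and that \Sync{} is undecidable without the requirement on the final queue.

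Our starting point is that the steps of a run can be dated so that every message spends exactly one time unit in the queue. Without a leader, complete runs that do not use the test can then be shifted in time and superposed. Such runs behave like vectors of polynomials with non-negative coefficients. This leads to our central result, Theorem~\ref{thm:char}, which characterizes the sets of operations that a complete test-free run can use. The order of the queue shows up there as a family of linear programs, one for each real \emph{discount factor} $z>0$.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \Reach & \Sync\\
\hline
Two queues, no test & Undecidable [Thm.~\ref{thm:undec}] & Undecidable [Thm.~\ref{thm:undec}]\\
One queue, one tested counter & Undecidable [Thm.~\ref{thm:undec}] & Undecidable [Thm.~\ref{thm:undec}]\\
One queue, emptiness test & coNP-complete [Thm.~\ref{thm:main}] & coNP-complete [Thm.~\ref{thm:main}]\\
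One queue, no test & \textsc{Ptime}-complete [Thm.~\ref{thm:reach}] & coNP-complete [Thm.~\ref{thm:main}]\\
\hline
\end{tabular}
\caption{Overview of the results. Every row allows any number of untested counters, and \Sync{} requires the queues to be empty at the end.}
\label{tab}
\end{table}

\textit{Link with continuous Petri nets and positive polynomials.} Without a queue, synchronization reduces to reachability in continuous Petri nets \cite{BER,RS}. Fraca and Haddad \cite{FH} characterize the latter by the marking equation and two firing conditions, one forward and one backward, and decide it by repeatedly discarding transitions. Our characterization and algorithm follow this pattern, with timed firing conditions and with discounting as the new ingredient. Discount factors play a similar role in the theory of stationary investment, where they characterize the absence of arbitrage for cash flows in a single good \cite{CL,AG}. The algebraic tool we use is the one-variable case of a theorem of Einsiedler, Mouat and Tuncel \cite{EMT}, which Dong \cite{Dong} extended and applied to decision problems in wreath products. The dating of runs is a form of Roberts' theorem that proper interval graphs are unit interval graphs \cite{Rob}. We know of no earlier use of these tools for shared queues.

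\section{Networks with a shared queue}

\subsection{Preliminaries}

Vectors are compared coordinatewise, and $x>\zero$ means that every coordinate of $x$ is positive. We write $x[i]$ for a coordinate, $\supp(x)$ for the set of non-zero coordinates, $\one$ for the all-ones vector and $\varepsilon$ for the empty word. We use \emph{Ville's theorem} of the alternative \cite{Sch}: for a real matrix $A$, either $Ay>\zero$ for some $y>\zero$, or $w^{\top}A\le\zero$ for some non-zero $w\ge\zero$, but not both. In the first case $y$ can be chosen integral.

\subsection{Queue protocols}

\begin{definition}[Queue protocol]
A \emph{queue protocol} $(Q,k,\Sigma,q_{in},q_f,E)$ has a finite set of states $Q$, counters $1,\dots,k$, a finite alphabet $\Sigma$, an initial state $q_{in}$, a final state $q_f\neq q_{in}$, and a set $E$ of edges between states. Each edge carries one action among $\tau$, $\inc(c)$, $\dec(c)$, $\enq(a)$, $\deq(a)$ and $\emp$, where $c$ is a counter and $a\in\Sigma$. The protocol is \emph{test-free} if $\emp$ does not occur.
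\end{definition}

A configuration with $n\ge1$ processes is a triple $(s,v,\omega)\in Q^n\times\nat^k\times\Sigma^*$. It is \emph{initial} if all processes are in $q_{in}$, $v=\zero$ and $\omega=\varepsilon$. In a step, one process follows an edge and executes its action. The action $\tau$ does nothing. The actions $\inc(c)$ and $\dec(c)$ change $v[c]$ by $1$ and $-1$, and the second requires $v[c]>0$. The action $\enq(a)$ replaces $\omega$ by $\omega a$. The action $\deq(a)$ requires $\omega=a\omega'$ and replaces $\omega$ by $\omega'$. Finally, $\emp$ requires $\omega=\varepsilon$. An occurrence of a letter in the queue is a \emph{message}.

\begin{example}\label{ex}
Take one counter and two paths from $q_{in}$ to $q_f$, where $\kappa\in\{2,3\}$:
\[
\text{borrower: } \enq(a)\;\inc\;\dec\;\dec\;\deq(a),\qquad
\text{investor: } \dec\;\enq(b)\;\deq(b)\;\inc^{\kappa}.
\]
If messages could be read in any order, one borrower and one investor could both finish. With a queue and $\kappa=3$, seven borrowers and four investors can all finish. The counter and the queue go through
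\begin{gather*}
(0,\varepsilon),\ (1,a),\ (0,ab),\ (2,abaa),\ (0,baa),\ (3,aa),\\
(0,a^2b^3),\ (4,a^2b^3a^4),\ (0,b^3a^4),\ (9,a^4),\ (1,\varepsilon).
\end{gather*}
For $\kappa=2$, no network can bring all its processes to $q_f$ (Example~\ref{ex2}).
\end{example}

\subsection{Verification problems and known results}

The input of each problem below is a queue protocol. The question is whether, for some $n\ge1$, there is a run from the initial configuration with $n$ processes to a configuration of the following kind.
\begin{center}
\begin{tabular}{|l|l|}
\hline
\Reach & Some process is in $q_f$.\\
\Sync & All processes are in $q_f$ and the queue is empty.\\
\Loose & All processes are in $q_f$, whatever the queue contains.\\
\hline
\end{tabular}
\end{center}
If $n$ is fixed to $1$, these problems are undecidable, because a queue can store the tape of a Turing machine (see \cite{BZ}). For protocols that do not use the queue, \Reach{} is \textsc{Ptime}-complete and \Sync{} is in \textsc{Ptime} \cite{RS}. The next reduction adapts a remark of \cite{RS}. It also applies when there are further queues or zero-tests.

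\begin{lemma}\label{lem:reach-sync}
\Reach{} reduces to \Sync{} in polynomial time, without adding queues or tests.
\end{lemma}
\begin{proof}
Add a counter $c$ and a new final state, which can be entered from every old state by $\dec(c)$. At $q_f$, add loops that increment $c$ or dequeue any letter. No new edge is enabled before some process reaches $q_f$. That process can then empty the queue and let everyone enter the new final state.
\end{proof}

\section{Useful tools}

\subsection{From protocols to nets}

As processes are identical, it is enough to count them. A \emph{queue net} has a finite set $P$ of places and finitely many transitions. A transition $t$ has two vectors $\pre(t),\post(t)\in\nat^P$ and a label, which is $\tau$, $\emp$, $\enq(a)$ or $\deq(a)$. In a configuration $(m,\omega)\in\nat^P\times\Sigma^*$ with $m\ge\pre(t)$, it consumes $\pre(t)$, produces $\post(t)$ and executes its label on $\omega$. Its \emph{effect} is $\post(t)-\pre(t)$. A \emph{test} is a transition labeled $\emp$. The \emph{drop} of a place is the $\tau$-transition that just consumes one token from it.

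A run is \emph{initial} if it starts in $(\zero,\varepsilon)$, and it is a \emph{cycle} if it also ends there. Extra tokens never disable a transition. So two runs that start and end with an empty queue can be executed one after the other, and their markings add up.

The net of a protocol has one place per state and per counter, and one transition per edge. It also has the drops of the counters, a $\tau$-transition $\mathit{start}$ that produces a token in $q_{in}$, and the drop of $q_f$, which we call $\mathit{stop}$.

\begin{lemma}\label{lem:net}
The answer to \Reach{} is positive iff some initial run of this net uses $\mathit{stop}$. The answer to \Sync{} is positive iff some cycle uses $\mathit{stop}$.
\end{lemma}
\begin{proof}
In a run of the net, all occurrences of $\mathit{start}$ can be moved to the beginning and all drops to the end. What lies between them is a run of the protocol. The converse is immediate.
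\end{proof}

A net is in \emph{normal form} if every letter has exactly one enqueuing and one dequeuing transition. To obtain this form, first give every letter an extra dequeuing transition that is never enabled. Then, for each pair $(t,t')$ of transitions that enqueue and dequeue the same letter, make copies of $t$ and $t'$ that use the fresh letter $(t,t')$, and delete the originals. The sender of a message thus guesses which transition will read it. This polynomial construction preserves initial runs and cycles up to renaming.

A \emph{move} of a net in normal form is a letter, a $\tau$-transition or a test. For a letter $\mu$, we write $\pre_0(\mu),\post_0(\mu)$ for the vectors of its enqueuing transition and $\pre_1(\mu),\post_1(\mu)$ for those of its dequeuing transition. For another move, $\pre_0$ and $\post_0$ are its own vectors and $\pre_1=\post_1=\zero$. We put $\Delta_j=\post_j-\pre_j$. We say that $\mu$ \emph{consumes} [resp. \emph{produces}] $p$ \emph{at offset} $j$ if $\pre_j(\mu)[p]>0$ [resp. $\post_j(\mu)[p]>0$]. In all these cases $\mu$ \emph{touches} $p$.

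\subsection{From nets to protocols}\label{sec:paths}

Our lower bounds use the opposite translation. For $\alpha,\beta\in\mathbb{Z}^P$, a \emph{letter with effects $(\alpha,\beta)$} is a fresh letter with $\Delta_0=\alpha$ and $\Delta_1=\beta$, whose transitions consume the negative parts and produce the positive parts of these vectors. Viewing places as counters, the \emph{path} of a letter $a$ is
\[
\dec(\pre_0(a))\;\;\enq(a)\;\;\inc(\post_0(a))\;\;\dec(\pre_1(a))\;\;\deq(a)\;\;\inc(\post_1(a)),
\]
where an update by a vector abbreviates a sequence of unit updates. An initial run of a net made of letters is simulated on these paths by giving each message its own process. Conversely, the queue actions of processes that follow these paths form, in their order of execution, an initial run of the net. Indeed, the decrements of a transition precede its queue action and the increments follow it, so the net is never short of tokens.

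\subsection{A queue is a unit delay}

A \emph{schedule} of a test-free net in normal form is a finite multiset of \emph{occurrences} $(\mu,\theta)$, where $\mu$ is a move and $\theta\in\real$ is a date. Such an occurrence consumes $\pre_j(\mu)$ and produces $\post_j(\mu)$ at date $\theta+j$, for $j\in\{0,1\}$. The schedule is \emph{valid up to} $H\le\infty$ if, for every place and every $\theta\le H$, the number of tokens consumed at dates $\le\theta$ is at most the number produced at dates $<\theta$.

\begin{lemma}\label{lem:delay}
\begin{enumerate}
\item The steps of an initial run of any queue net can be given strictly increasing dates such that each dequeued message is dequeued exactly one time unit after it was enqueued, and each remaining message was enqueued less than one time unit before the last step.
\item If a schedule is valid up to $H$, its transitions with dates $\le H$ can be ordered into an initial run.
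\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let the \emph{deadline} of a message be its enqueuing date plus one. We date the steps in order, and keep the deadlines of all pending messages strictly after the current date. These deadlines increase strictly along the queue. If the next step is a dequeue, we give it the deadline of the first message. Otherwise we give it a date strictly between the current date and that deadline, or any later date if the queue is empty.

(2) Sort the transitions by date, and break ties by a fixed linear order on the occurrences. Validity provides the tokens. Messages are dequeued in the order in which they were enqueued, since both orders come from the same dates and the same tie-breaking rule.
\end{proof}

\section{Undecidability in more general cases}

We first show that the restrictions in our positive results are needed. The three undecidability results of this section have a common cause: some transitions can be confined to the last time unit of a run. By linear programming duality, a net can then ask whether a linear constraint loop runs forever from a prescribed initial set. The initial set matters, since without it this question is decidable over the reals \cite{ZZG}. We include a proof of the auxiliary fact we need, which rests on complementary slackness.

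\begin{lemma}\label{lem:loop}
Given rational polytopes $I\subseteq[1,2]^d$ and $R\subseteq[1,2]^d\times[1,2]^d$, it is undecidable whether there is an infinite sequence of real vectors with $v_0\in I$ and $(v_i,v_{i+1})\in R$ for all $i$.
\end{lemma}
\begin{proof}
Let $\sigma(y)=\min(1,\max(0,y))$, applied coordinatewise. Siegelmann and Sontag \cite{SS} simulate Turing machines by maps $x\mapsto\sigma(Wx+b)$. By their simulation it is undecidable, for rational $W$, $b$ and $\xi$, whether the first coordinate stays $0$ along the orbit of $\xi$. Since $\sigma(y)=\max(0,y)-\max(0,y-1)$, doubling the dimension gives the same statement for maps $F(x)=\max(\zero,Wx+b)$ whose orbit stays in a known box $[0,K]^e$.

Choose a rational $\eta\in(0,1)$ such that $\eta W^\top$ has operator norm at most $1/4$ for the maximum norm. Our vectors are the triples $(x,\lambda,g)$ with $x\in[0,K]^e$, $x[1]=0$, $\lambda\in[0,2]^e$ and $|g|\le K'$, where $K'>0$ bounds $|\lambda\cdot Wx|$ on this domain. An affine change of coordinates puts them in $[1,2]^d$. The set $I$ is given by $x_0=\xi$ and $g_0=\lambda_0\cdot W\xi$. The relation $R$ is given by
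\begin{gather*}
s_i:=x_{i+1}-Wx_i-b\ge\zero,\qquad r_i:=\one+\eta W^\top\lambda_{i+1}-\lambda_i\ge\zero,\\
g_i=\one\cdot x_{i+1}-b\cdot\lambda_i+\eta g_{i+1}.
\end{gather*}
All these constraints are linear. With $h_i=\lambda_i\cdot Wx_i$, expanding the definitions of $s_i$ and $r_i$ gives
\begin{equation}\label{eq:slack}
\lambda_i\cdot s_i+r_i\cdot x_{i+1}=\one\cdot x_{i+1}-b\cdot\lambda_i+\eta h_{i+1}-h_i .
\end{equation}

Take an infinite sequence and put $d_i=h_i-g_i$. Then $d_0=0$ and $\eta d_{i+1}=d_i+\lambda_i\cdot s_i+r_i\cdot x_{i+1}$. Both products are non-negative. If one were positive, $d_i$ would grow exponentially, but it is bounded. So both always vanish. As $\lambda_i+r_i\ge\one/2$, in each coordinate either $s_i$ or $x_{i+1}$ is zero. Hence $x_{i+1}=F(x_i)$, and the first coordinate of the orbit stays $0$.

Conversely, suppose that it stays $0$, and let $x_i=F^i(\xi)$. Let $D_i$ be the diagonal $0/1$ matrix that selects $\supp(x_{i+1})$. The map $(\lambda_i)_i\mapsto(D_i(\one+\eta W^\top\lambda_{i+1}))_i$ is a contraction on sequences in $[0,2]^e$, so it has a fixed point. For this fixed point, $r_i\ge\zero$ and the left side of \eqref{eq:slack} is zero. Taking $g_i=h_i$ satisfies all the constraints.
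\end{proof}

We turn $I$ and $R$ into a net. Add a coordinate $u$ that stands for the constant $1$. Write the inequalities of $I$ as $\gamma\cdot v_0\le0$ and those of $R$ as $\alpha\cdot v_{i+1}+\beta\cdot v_i\le0$, with integer coefficients. Among the latter we include inequalities saying that $u$ does not change and that all coordinates of both vectors lie between $u$ and $2u$. The net has one place per coordinate and:
\begin{itemize}
\item for each $(\alpha,\beta)$, a letter with effects $(\alpha,2\beta)$;
\item a letter with effects $(\one,-5\cdot\one)$, called the \emph{loan};
\item for each $\gamma$, a \emph{closing} transition with effect $\gamma$ and label $\enq(\#)$.
\end{itemize}
No transition dequeues $\#$. An initial run is \emph{good} if it uses the loan and ends with a queue in $\#^*$.

\begin{lemma}\label{lem:good}
There is a good run iff $I$ and $R$ admit no infinite sequence.
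\end{lemma}
\begin{proof}
Suppose that both a sequence and a good run exist. Date the run by Lemma~\ref{lem:delay} and let $H$ be its last date. At dates in $(H-i-1,H-i]$, let the prices of tokens be given by $w_i=2^iv_i$. Note that $\zero<w_i\le w_{i+1}\le4w_i$. The \emph{profit} of a step is the price of its effect at its date. A message with effects $(\alpha,2\beta)$ has total profit $\alpha\cdot w_{i+1}+2\beta\cdot w_i\le0$ for some $i$. A loan has profit $\one\cdot(w_{i+1}-5w_i)<0$. Closing transitions occur after $H-1$, so they have profit $\gamma\cdot w_0\le0$. The total profit is therefore negative. But prices are positive and do not increase with time, and every consumed token was produced earlier. So the total profit is non-negative, a contradiction.

Suppose now that there is no infinite sequence. By compactness, for some $n\ge1$ there is no sequence $v_0,\dots,v_n$. Consider all inequalities $\gamma\cdot w_0\le0$ and $\alpha\cdot w_{i+1}+2\beta\cdot w_i\le0$ for $i<n$. Their only non-negative solution is zero, since any other would give such a sequence after rescaling the vectors $2^{-i}w_i$. By Ville's theorem, some combination of their left sides, with natural multipliers, has only positive coefficients. List these multipliers as a word $Y_0$ of closing transitions and words $Y_1,\dots,Y_n$ of letters, where $Y_{i+1}$ comes from the inequalities linking $w_{i+1}$ and $w_i$. Let $Y_{n+1}=\varepsilon$, and let $\sigma_i$ dequeue $Y_{i+1}$ and then enqueue $Y_i$. The effect of $\sigma_i$ is the coefficient vector of $w_i$, so it is at least $\one$.

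Let $L\ge1$ bound the number of tokens consumed by each $\sigma_i$. Enqueue $L$ loans, execute $\sigma_n^{5L}$, dequeue the loans, and execute $\sigma_{n-1}^{5L}\cdots\sigma_0^{5L}$. This respects the queue, and every copy of every $\sigma_i$ starts with at least $L$ tokens in each place. It is a good run.
\end{proof}

\begin{theorem}\label{thm:undec}
\Loose{} is undecidable for test-free queue protocols. \Reach{} and \Sync{} are undecidable for test-free queue protocols extended either with a second queue or with zero-tests on one counter.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reach-sync}, we need not treat \Sync. The protocol has one counter per place and a counter $\ok$. The path of each letter $a\neq\#$ leads from $q_{in}$ to a state $\mathit{done}$, with a sequence $\mathit{gate}(a)$ inserted right after $\enq(a)$. The path of the loan ends with a private state that has a loop $\inc(\ok)$ and a $\tau$-edge to $\mathit{done}$. Each closing transition $t$ gives a path $\mathit{close}\;\dec(\pre(t))\;\inc(\post(t))$ from $q_{in}$ to $\mathit{done}$. The three cases are as follows, where the index $2$ refers to the second queue and $c$ is the tested counter.
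\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $\mathit{gate}(a)$ & $\mathit{close}$\\
\hline
\Loose & $\tau$ & $\enq(\#)$\\
\Reach, second queue & $\enq_2(a)\;\deq_2(a)$ & $\enq_2(\#)$\\
\Reach, tested counter & $\mathtt{zero}(c)$ & $\inc(c)$\\
\hline
\end{tabular}
\end{center}
For \Loose, an edge $\dec(\ok)$ leads from $\mathit{done}$ to $q_f$. For \Reach, a path $\dec(\ok)\;\mathit{close}\;\enq(\$)\;\deq(\$)$ leads from $q_{in}$ to $q_f$. We show that the answer is positive iff there is a good run.

In a good run, the closing transitions come after all other enqueues. So we can simulate it with one process per message, passing each gate at once. A process that took a loan makes $\ok$ large enough. For \Reach, the first queue is then empty and one more process can go to $q_f$.

Conversely, take a successful run of the protocol. Call a message of the first queue \emph{early} if it is enqueued before the first $\mathit{close}$, if any. We claim that:
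\begin{enumerate}
\item at each moment, the number of processes that have passed $\mathit{gate}(a)$ is at most the number of early messages $a$ enqueued so far;
\item all early messages are dequeued.
\end{enumerate}
For \Loose, all processes finish, so all messages other than $\#$ are dequeued. They are then all early, and both claims follow. With a tested counter, a process passes its gate only before the first $\mathit{close}$, so its own message is early. With a second queue, it removes a copy of $a$ that lies before the first $\#$, and the process that wrote this copy had sent an early $a$. In both cases (2) holds because a dequeued $\$$ lies behind all early messages.

By (1), the only dequeued messages $a$ are the early ones. Now list, in order of execution, the enqueues and dequeues of early messages, and each closing transition at the moment its process has executed $\mathit{close}$ and its decrements. The decrements of a listed transition are performed before it is listed. All increments on places are accounted for by transitions listed earlier, thanks to (1). So the list is a run of the net, and by (2) it ends with a queue in $\#^*$. It uses the loan because $\ok$ was incremented.
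\end{proof}

\section{Solving \Reach{} when tests are not allowed}

A process that needs a token can rely on helpers. The difficulty is that helpers leave messages in the queue, and further helpers must read them in time. We shall see that it is enough to know the date at which each move is first used. Each generation of helpers can run slightly later than the previous one, so that finitely many generations suffice.

A \emph{precedence system} has variables ranging over $\real\cup\{\infty\}$ and finitely many constraints
\[
x+j>\min\{y+i\mid(y,i)\in J\},
\]
where $x$ and $y$ are variables, $i,j\in\{0,1\}$ and $\min\emptyset=\infty$. By convention, this constraint holds when $x=\infty$. These systems are a strict variant of max-atom systems \cite{BNR}, and the usual iteration solves them.

\begin{lemma}\label{lem:prec}
Given a precedence system, one can compute in polynomial time a solution whose finite variables include those of every other solution.
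\end{lemma}
\begin{proof}
Let $n$ be the number of variables and $G=\{0,\frac1n,\frac2n,\dots,2n,\infty\}$. Take any solution. For each constraint whose variable $x$ is finite, choose $(y,i)$ attaining the minimum and draw an edge from $y$ to $x$ with weight $i-j$. Every cycle of this graph has weight at most $-1$. After adding $1/n$ to every edge, no cycle has positive weight. Give each finite variable the largest weight of a path ending in it, the empty path included. This is a solution in $G$ with the same finite variables.

Now start with all variables equal to $0$. While some constraint fails, raise its variable $x$ to the next value of $G$. As right sides are monotone, the valuation stays below every solution in $G$. After $O(n^3)$ steps it is the least such solution.
\end{proof}

\begin{lemma}\label{lem:reach}
Let $t$ be a $\tau$-transition of a test-free net in normal form. Some initial run uses $t$ iff the following precedence system has a solution with $H$ finite. It has the constraint $H>x_t$ and, whenever a move $\mu$ consumes $p$ at offset $j$, the constraint
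\[
x_\mu+j>\min\big(\{H\}\cup\{x_\nu+i\mid\nu\text{ produces $p$ at offset }i\}\big).
\]
\end{lemma}
\begin{proof}
Date a run that uses $t$ by Lemma~\ref{lem:delay}. Choose $H$ after its last step and before the deadlines of the remaining messages. Let $x_\mu$ be the date of the first use of $\mu$, or $\infty$ if $\mu$ is not used. If $\mu$ consumes $p$ at offset $j$ and $x_\mu+j\le H$, the run does consume a token of $p$ at that date. This token was produced earlier, so the constraint holds.

Conversely, take a solution. There is $\delta>0$ such that, whenever $\mu$ consumes $p$ at offset $j$ and $x_\mu+j\le H$, some $\nu$ produces $p$ at an offset $i$ with $x_\nu+i\le x_\mu+j-2\delta$. We build a tree labeled by moves, with root $t$. A node with label $\mu$ and depth $d$ stands for the occurrence $(\mu,x_\mu+d\delta)$. For each token that it consumes at a date $x_\mu+d\delta+j\le H$, it has a child labeled by such a $\nu$. The child produces the token at date
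\[
x_\nu+(d+1)\delta+i<x_\mu+d\delta+j .
\]
A node with $x_\mu+d\delta>H$ has no child, so the tree is finite. Its nodes form a schedule that is valid up to $H$, and Lemma~\ref{lem:delay} gives a run that uses $t$.
\end{proof}

Lemmas~\ref{lem:net}, \ref{lem:prec} and \ref{lem:reach} give a polynomial-time algorithm. The lower bound holds already without the queue \cite{RS}.

\begin{theorem}\label{thm:reach}
\Reach{} is \textsc{Ptime}-complete for test-free queue protocols.
\end{theorem}

\section{Solving \Sync}

In a cycle, the last generation of helpers must finish too, so quantities matter. We record the dates at which a move is used as the exponents of a polynomial. The existence of a cycle then becomes a question about polynomials with non-negative coefficients.

\subsection{A detour to positive polynomials}

We use Laurent polynomials with rational coefficients, that is, elements of $\mathbb{Q}[X,X^{-1}]$. By P\'olya's theorem \cite[Theorem~56]{HLP}, if such a polynomial $F$ is positive on $(0,\infty)$, then $(1+X)^nF$ has non-negative coefficients for all large $n$. The next lemma is the one-variable case of \cite[Theorem~1.3]{EMT}. We give a short proof of the version over $\mathbb{Q}$ that we need.

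\begin{lemma}\label{lem:emt}
Let $\mathcal V$ be a submodule of $\mathbb{Q}[X,X^{-1}]^d$. Suppose that $\mathcal V$ contains, for each real $r>0$, a vector that is positive at $r$. Suppose that it also contains a vector positive at all small enough $r>0$ and a vector positive at all large enough $r$. Then it contains a vector whose entries are non-zero and have coefficients in $\nat$.
\end{lemma}
\begin{proof}
Take rationals $0<a<1<b$ and $g_0,g_\infty\in\mathcal V$ positive on $(0,2a]$ and on $[b/2,\infty)$ respectively. By compactness and a partition of unity, some finite combination of elements of $\mathcal V$ with continuous coefficients is positive on $[a/2,2b]$. Approximating these coefficients uniformly by rational polynomials, we get $g\in\mathcal V$ positive on $[a/2,2b]$. Put
\[
F=(a/X)^Ng_0+g+(X/b)^Ng_\infty .
\]
At each point of $[a/2,2b]$, each outer term is either positive or uniformly $O(2^{-N})$. On $(0,a/2]$, for suitable constants $C$ and $e$, the entries of $g_0(r)$ are at least $r^e/C$, and those of $g(r)$ and $g_\infty(r)$ are at most $Cr^{-e}$ in absolute value. There $(a/r)^N\ge2^{N-2e}(a/r)^{2e}$ for $N\ge2e$, so the first term dominates when $N$ is large. The interval $[2b,\infty)$ is symmetric. Hence $F$ is positive on $(0,\infty)$ for large $N$. Apply P\'olya's theorem and clear denominators.
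\end{proof}

\subsection{When tests are not allowed}

Fix a test-free net in normal form. To prepare the treatment of tests, we also fix a set $B$ of \emph{blind} places. A \emph{$B$-cycle} is defined like a cycle, except that blind places never disable a transition and may hold negative numbers of tokens. They must still be zero at the end. Cycles are the case $B=\emptyset$.

For a set $M$ of moves, let $P_M$ be the set of places outside $B$ that are touched by $M$. We view $\pre_j$, $\post_j$ and $\Delta_j$ as matrices with rows $P$ and columns $M$, and put
\[
A(z)=\Delta_0+z\Delta_1 .
\]
Take a $B$-cycle with moves in $M$ and date it by Lemma~\ref{lem:delay}. For $z>0$, let $y(z)[\mu]$ be the sum of $z^\theta$ over the occurrences $(\mu,\theta)$. Then $A(1)y(1)=\zero$. Each token of a place $p\notin B$ is produced at a date $\theta$ and consumed at a date $\theta'>\theta$, so
\begin{equation}\label{eq:tokens}
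\big(A(z)y(z)\big)[p]=\sum_{\text{tokens of }p}\big(z^{\theta}-z^{\theta'}\big).
\end{equation}
Each term on the right has the sign of $1-z$, and its derivative at $1$ is negative.

\begin{example}\label{ex2}
The protocol of Example~\ref{ex} consists of the paths of two letters with effects $(1,-2)$ and $(-1,\kappa)$. A run in which all processes finish gives a non-empty cycle of the net made of these letters and a drop. Here $A(z)=(1-2z,\ \kappa z-1,\ -1)$. For $\kappa=2$ we have $A(1/2)\le\zero$, which contradicts \eqref{eq:tokens}. No other $z<1$ reveals this obstruction.
\end{example}

The next theorem says that there are no obstructions other than those coming from \eqref{eq:tokens}, from the marking equation, and from the first and last uses of the moves.

\begin{theorem}\label{thm:char}
In a test-free net in normal form, $M$ is the set of moves of some $B$-cycle if and only if the four following conditions hold.
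\begin{description}
\item[(First)] There is $f\in\real^M$ such that, whenever $\mu\in M$ consumes $p\in P_M$ at offset $j$, some $\nu\in M$ produces $p$ at an offset $i$ with $f[\nu]+i<f[\mu]+j$.
\item[(Last)] There is $\ell\in\real^M$ such that, whenever $\mu\in M$ produces $p\in P_M$ at offset $j$, some $\nu\in M$ consumes $p$ at an offset $i$ with $\ell[\nu]+i>\ell[\mu]+j$.
\item[(Discount)] For each real $z>0$ with $z\ne1$, there is $y>\zero$ with $(1-z)A(z)y>\zero$ on $P_M$.
\item[(Balance)] There are $y>\zero$ and $y'\in\real^M$ with $A(1)y=\zero$ on $P$ and $\Delta_1y+A(1)y'<\zero$ on $P_M$.
\end{description}
\end{theorem}
\begin{proof}
Take a dated $B$-cycle whose set of moves is $M$. The dates of the first and last occurrences of the moves give $f$ and $\ell$. Every place of $P_M$ holds at least one token during the cycle. So \eqref{eq:tokens} gives (Discount), and its derivative at $z=1$ gives (Balance).

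Conversely, assume the four conditions. We may take $f$, $\ell$ and the witnesses $\bar y,\bar y'$ of (Balance) to be rational. Choose $\delta>0$ such that the inequalities of (First) and (Last) hold with a margin of $2\delta$. We look for a schedule whose dates are multiples of $1/D$, where $D\ge1/\delta$ is a large integer such that $Df$ and $D\ell$ are integral. Put $\Pre(z)=\pre_0+z\,\pre_1$, $\Post(z)=\post_0+z\,\post_1$ and
\[
A_D(X)=X\,\Post(X^D)-\Pre(X^D).
\]
The factor $X$ records that a token becomes available one tick after it is produced.

\textbf{Step 1: the delay of one tick is harmless.} We show that, if $D$ is large enough, then for every $r>0$ with $r\neq1$ there is $y>\zero$ such that
\begin{equation}\label{eq:tick}
(1-r)A_D(r)y>\zero\quad\text{on }P_M .
\end{equation}
Write $z=r^D$. Let $K>1$ exceed the sum of all entries of $\Pre(1)$ and $\Post(1)$, and let $z_0=K^{-1/\delta}$. These constants do not depend on $D$.
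\begin{itemize}
\item Case $z<z_0$. Take $y[\mu]=z^{f[\mu]}$. By (First), every $p\in P_M$ is produced by some move. Let $e$ be the least value $f[\nu]+i$ such that $\nu$ produces $p$ at offset $i$. Every consumption of $p$ has $f[\mu]+j\ge e+2\delta$. As $r\ge z^\delta$, we get $(A_D(r)y)[p]\ge z^{e+\delta}-Kz^{e+2\delta}>0$.
\item Case $z>1/z_0$. Take $y[\mu]=z^{\ell[\mu]}$, and let $e$ be the largest value $\ell[\nu]+i$ such that $\nu$ consumes $p$ at offset $i$. As $r\le z^\delta$, (Last) gives $(A_D(r)y)[p]\le Kz^{e-\delta}-z^e<0$.
\item Case $z_0\le z\le1/z_0$. There are constants $c,C>0$ such that each such $z\ne1$ has some $y>\zero$ with
\[
A(z)y/(1-z)\ge c\one\quad\text{and}\quad\Post(z)y\le C\one\qquad\text{on }P_M .
\]
By compactness it suffices to check this near each point of $[z_0,1/z_0]$. Near a point other than $1$, it follows from (Discount) and continuity. Near $1$, take $y=\bar y+(z-1)\bar y'$. Then $A(z)y/(1-z)$ tends to $-(\Delta_1\bar y+A(1)\bar y')$, which is positive on $P_M$.

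Now $A_D(r)=A(z)-(1-r)\Post(z)$, and $\frac{1-z}{1-r}=1+r+\dots+r^{D-1}\ge Dz_0$. Hence $A_D(r)y/(1-r)\ge(Dz_0c-C)\one$ on $P_M$, and this is positive for large $D$.
\end{itemize}

\textbf{Step 2: a solution with natural coefficients.} Let $\mathcal V$ be the module of pairs $(y,m)$ of vectors of Laurent polynomials, indexed by $M$ and $P_M$, such that
\[
A(1)y(1)=\zero\ \text{ on }P\qquad\text{and}\qquad A_D\,y=(1-X)m\ \text{ on }P_M .
\]
For every vector $\hat y$ of Laurent polynomials, the pair $((1-X)^2\hat y,\ (1-X)A_D\hat y)$, with its second component restricted to $P_M$, belongs to $\mathcal V$. It is positive at $r\ne1$ if $\hat y(r)$ is positive and satisfies \eqref{eq:tick}. By Step~1, a constant rational $\hat y$ achieves this for any given $r\neq1$. The choice $\hat y[\mu]=X^{Df[\mu]}$ achieves it for all small $r$, and $\hat y[\mu]=X^{D\ell[\mu]}$ for all large $r$.

For $r=1$, take $y=\bar y+D(X-1)\bar y'$. Then $A_Dy$ vanishes at $1$, so it has the form $(1-X)m$. Differentiating gives
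\[
m(1)=-D\big(\Delta_1\bar y+A(1)\bar y'\big)-\Post(1)\bar y ,
\]
which is positive on $P_M$ for large $D$. By Lemma~\ref{lem:emt}, $\mathcal V$ contains a pair $(y,m)$ whose entries are non-zero and have natural coefficients.

\textbf{Step 3: the schedule.} Let the number of occurrences $(\mu,n/D)$ be the coefficient of $X^n$ in $y[\mu]$. For $p\in P_M$, the coefficient of $X^n$ in $m[p]$ is the sum of the coefficients of $(A_Dy)[p]$ in degrees $\le n$. This is the number of tokens of $p$ produced at dates $<n/D$ minus the number consumed at dates $\le n/D$. It is non-negative, so the schedule is valid up to $\infty$ outside $B$. Its total effect is $A(1)y(1)=\zero$. Lemma~\ref{lem:delay}, applied to the net without its blind places, gives a $B$-cycle whose set of moves is $M$.
\end{proof}

We now use the theorem to discard useless moves. Only (Discount) needs non-determinism.

\begin{lemma}\label{lem:np}
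Given a test-free net in normal form, a set $B$ and a move $\mu_0$, deciding that no $B$-cycle uses $\mu_0$ is in NP.
\end{lemma}
\begin{proof}
Let $M^*$ be the set of moves used by $B$-cycles. We start with the set $M$ of all moves and maintain $M\supseteq M^*$. For each condition of Theorem~\ref{thm:char}, we give a sound rule that can remove a move if $M$ violates it. When no rule can remove anything, $M=M^*$ by the theorem. So $\mu_0\notin M^*$ iff some sequence of removals, necessarily of linear length, eliminates $\mu_0$.

The inequalities of (First) form a precedence system. Remove the moves that are infinite in the solution of Lemma~\ref{lem:prec}. This is sound because the first dates of a $B$-cycle give a solution in which all its moves are finite. We treat (Last) in the same way, using the variables $-\ell[\mu]$ and replacing each offset $j$ by $1-j$.

For (Balance), consider the cone of pairs $(y,y')$ with $y\ge\zero$, $A(1)y=\zero$, and $\Delta_1y+A(1)y'\le\zero$ on $P_M$. If (Balance) fails, then by convexity the inequality of some move or of some place is an equality on the whole cone. Linear programming finds it. Remove that move, or all moves touching that place. This is sound because, by \eqref{eq:tokens}, a $B$-cycle gives a point of the cone that is strict for the moves it uses and the places it touches.

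If (Discount) fails at $z$, then by Ville's theorem the polytope
\[
W_z=\{w\in\real^{P_M}\mid w\ge\zero,\ \one\cdot w=1,\ (1-z)w^\top A(z)\le\zero\}
\]
is non-empty, where $A(z)$ is restricted to the rows $P_M$. If $w\in W_z$ and $w[p]>0$, then no $B$-cycle touches $p$, since \eqref{eq:tokens} would give $(1-z)w^\top A(z)y(z)>0$. We may then remove all moves touching $p$. To certify this, we use a vertex of $W_z$. Guess $p$ and $|P_M|$ of the defining constraints, and solve them as equalities by Cramer's rule, with $z$ as an indeterminate. Check that, for some real $z>0$ with $z\ne1$, the determinant is non-zero and the solution lies in $W_z$ and has $w[p]>0$. This is a Boolean combination of sign conditions on univariate polynomials that are computable in polynomial time. Its satisfiability can be decided in polynomial time \cite[Chapter~10]{BPR}.
\end{proof}

\subsection{Authorizing emptiness tests}

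With tests, runs can no longer be superposed freely. They can still be inserted into each other at \emph{calm} configurations, those where the queue is empty. A place that is marked in a calm configuration can therefore be filled in advance, and it then behaves like a blind place. We compute these places together with the useful moves.

Let $M$ be a set of moves and $S$ a set of places. We write $M^\tau$ for the test-free net with moves $M$ in which tests are relabeled $\tau$. A set $U\subseteq S$ is \emph{closed} if:
\begin{enumerate}
\item for every test $t\in M$, $\supp(\pre(t))\subseteq U$ implies $\supp(\post(t))\subseteq U$; and
\item whenever a run with moves in $M$ and without tests goes from $(m,\varepsilon)$ to $(m',\varepsilon)$, with $\supp(m)\subseteq U$ and $\supp(m')\subseteq S$, we have $\supp(m')\subseteq U$.
\end{enumerate}
It is \emph{co-closed} if it is closed in the reversed net, obtained by exchanging $\pre$ with $\post$ and $\enq$ with $\deq$. The runs of that net are the original runs read backwards, with mirrored queue contents.

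Being closed is in NP. To see this, remove the tests from $M$, delete the places of $U$, and add the drops of the places of $S\setminus U$. Property (2) holds iff no cycle of the resulting net uses one of the added drops, and Lemma~\ref{lem:np} applies.

\begin{lemma}\label{lem:tests}
Given any queue net in normal form and a move $\mu_0$, deciding that no cycle uses $\mu_0$ is in NP.
\end{lemma}
\begin{proof}
Let $M^*$ be the set of moves used by cycles, and $S^*$ the set of places marked in calm configurations of cycles. Starting from all moves and all places, we shrink a pair $(M,S)$ with three rules.
\begin{description}
\item[R1] Remove from $M$ a test that touches a place outside $S$.
\item[R2] Remove from $M$ a move that is used by no $S$-cycle of $M^\tau$.
\item[R3] Replace $S$ by a proper subset that is closed or co-closed.
\end{description}
Each application can be checked in NP, and there are linearly many. The rules preserve $M\supseteq M^*$ and $S\supseteq S^*$. For R1, a test is fired between two calm configurations. For R2, a cycle is an $S$-cycle of $M^\tau$. For R3, cut a cycle at its calm configurations into tests and runs without tests. By induction from its beginning or from its end, all its calm markings have their support in the new set.

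It remains to prove that $M\subseteq M^*$ when no rule applies. Let $U$ be the union of the sets $\supp(m)\subseteq S$ such that an initial run with moves in $M$ ends in $(m,\varepsilon)$. By concatenation, such runs reach markings with support $U$ that are arbitrarily large on $U$. As R1 does not apply, it follows that $U$ is closed. As R3 does not apply, $U=S$. So there is a run $\rho_+$ from $(\zero,\varepsilon)$ to some $(m_+,\varepsilon)$ with $\supp(m_+)=S$. Symmetrically, there is a run $\rho_-$ from some $(m_-,\varepsilon)$ with $\supp(m_-)=S$ to $(\zero,\varepsilon)$. Both use only moves of $M$.

As R2 does not apply, a concatenation of $S$-cycles uses all moves of $M^\tau$. So the conditions of Theorem~\ref{thm:char} hold with $B=S$. Add a $\tau$-transition $t_+$ that produces $m_+$ and a $\tau$-transition $t_-$ that consumes $m_-$. They touch only blind places, so (First), (Last) and (Discount) still hold. For (Balance), let $x$ count the moves of $\rho_+$ and $\rho_-$, so that $A(1)x=m_+-m_-$. Given the old witnesses $y,y'$ and a small $\eta>0$, we extend $y-\eta x$ by $\eta$ on $t_+$ and $t_-$, and $y'$ by $0$. These are witnesses for the larger set.

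Hence some $S$-cycle uses all of $M^\tau$, as well as $n_+\ge1$ copies of $t_+$ and $n_-\ge1$ copies of $t_-$. Delete these copies and move the former tests to the front. All these transitions touch only $S$. The resulting sequence $\sigma$ leads from an empty queue to an empty queue and passes its tests. It needs no initial token outside $S$, and its effect is $n_-m_--n_+m_+$. Let $K\geq1$ bound the number of tokens that it consumes. Then
\[
\rho_+^{\,Kn_+}\;\sigma^K\;\rho_-^{\,Kn_-}
\]
is a cycle. Indeed, after $j$ copies of $\sigma$ the marking is $(K-j)n_+m_++jn_-m_-$, which has at least $K$ tokens in each place of $S$. This cycle uses every move of $M$.
\end{proof}

\subsection{A matching lower bound}

We show that the universal quantifier in (Discount) can range over truth assignments. The digits of $z$ in base $4$ encode an assignment, and a comparison with $z^2$ forces them to be Boolean. The idea of enforcing integrality by one square comes from Matsui's hardness proof for multiplicative programming \cite{Mat}.

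Let $\varphi$ be a 3-CNF formula with variables $1,\dots,n-1$. We define a system $\Gamma(z)$ on a vector $w\ge\zero$ of unknowns $u$ and $b_i,c_i,x_i,s_i$ for $1\le i\le n$, with the constants $x_0=s_0=0$. It says that every unknown is at most $u$ and that
\begin{gather*}
4x_i=x_{i-1}+3b_i,\qquad 16s_i=s_{i-1}+6c_i+9b_i,\qquad c_i\ge b_i+x_{i-1}-u,\\
b_n=u,\qquad x_n=zu,\qquad s_n\le zx_n,\qquad \one\cdot w\le2z\,\one\cdot w .
\end{gather*}
It also says that the literals of each clause sum to at least $u$, where the two literals of variable $i$ are read as $b_i$ and $u-b_i$.

\begin{lemma}\label{lem:sat}
If $\varphi$ is satisfiable, then $\Gamma(z)$ has a non-zero solution for some $z\in(0,1)$. Otherwise it has no non-zero solution for any $z>0$.
\end{lemma}
\begin{proof}
Given a satisfying assignment $b_1,\dots,b_{n-1}\in\{0,1\}$, take $u=b_n=1$, define $x_i$ by its equation, and put $c_i=b_ix_{i-1}$, $s_i=x_i^2$ and $z=x_n\in[3/4,1)$. All constraints hold.

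Conversely, a non-zero solution can be scaled so that $u=1$. Then
\[
c_i\ge\max(0,b_i+x_{i-1}-1)\ge b_i(b_i+x_{i-1}-1)=b_ix_{i-1}-b_i(1-b_i).
\]
It follows that
\begin{align*}
16(s_i-x_i^2)&=s_{i-1}-x_{i-1}^2+6(c_i-b_ix_{i-1})+9b_i(1-b_i)\\
&\ge s_{i-1}-x_{i-1}^2+3b_i(1-b_i).
\end{align*}
As $s_n\le zx_n=x_n^2$, every $b_i$ is $0$ or $1$. The clause constraints then say that $\varphi$ is satisfied.
\end{proof}

Write $\Gamma(z)$ as a list of inequalities $\alpha\cdot w+z\,\beta\cdot w\le0$. The net $N_\varphi$ has one place per unknown, the drops of all places, and a letter with effects $(\alpha,\beta)$ for each inequality. So $\Gamma(z)$ reads $w\ge\zero$, $w^\top A(z)\le\zero$. We call \emph{loan} the letter with effects $(\one,-2\cdot\one)$.

\begin{lemma}\label{lem:hard}
Some cycle of $N_\varphi$ uses the loan iff $\varphi$ is unsatisfiable.
\end{lemma}
\begin{proof}
If $\varphi$ is satisfiable, there are $z<1$ and $w\ge\zero$ with $w^\top A(z)\le\zero$ and $w[u]>0$. By \eqref{eq:tokens}, no cycle touches $u$, and so no cycle uses the loan.

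Otherwise, we check the conditions of Theorem~\ref{thm:char} for the set of all moves, with $B=\emptyset$. For (First), put the loan at date $0$ and all other moves at date $1$. For (Last), put the drops at date $2$ and all other moves at date $0$. For $z\le1$, Lemma~\ref{lem:sat} and Ville's theorem give $y>\zero$ with $A(z)y>\zero$. This is (Discount) for $z<1$. For $z>1$, it suffices to give the drops large weights. For (Balance), take the vector $y$ obtained for $z=1$ and increase the weights of the drops until $A(1)y=\zero$. Let $y'$ be large on the drops and zero elsewhere.
\end{proof}

\subsection{Result}

\begin{theorem}\label{thm:main}
For queue protocols, \Reach{} and \Sync{} are coNP-complete. The lower bound for \Sync{} holds already for test-free protocols.
\end{theorem}
\begin{proof}
\Sync{} is in coNP by Lemmas~\ref{lem:net} and \ref{lem:tests}, and so is \Reach{} by Lemma~\ref{lem:reach-sync}.

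For the lower bounds, let the path of each letter of $N_\varphi$ lead from $q_{in}$ to a state $\mathit{done}$. As in Theorem~\ref{thm:undec}, the path of the loan ends with a loop $\inc(\ok)$ on a new counter. All effects have entries of absolute value at most $16$, so this protocol has polynomial size. For \Sync, add an edge $\dec(\ok)$ from $\mathit{done}$ to $q_f$. For \Reach, add instead a path $\dec(\ok)\;\emp$ from $q_{in}$ to $q_f$.

A cycle that uses the loan is simulated with one process per message, omitting the drops, and both answers are then positive. Conversely, a successful run has an empty queue at some moment after a loan was used. By Section~\ref{sec:paths}, its queue actions up to that moment form an initial run of $N_\varphi$. Dropping the remaining tokens gives a cycle that uses the loan. We conclude with Lemma~\ref{lem:hard}.
\end{proof}

\begin{remark}
The upper bounds are proved for arbitrary queue nets. They therefore still hold if processes can also meet in pairwise rendez-vous, which are $\tau$-transitions that move two tokens. Our lower bounds use untested counters, and we leave open whether they hold for the queue alone.
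\end{remark}

\end{document}
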